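# The Online Traveling Salesman Problem in the Plane, with and without Service Flexibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Traveling Salesman Problem (TSP), a server must visit requests that appear over time and return to its origin as early as possible. With service flexibility, it may pay a penalty instead of visiting a request. Jaillet and Lu showed that flexibility raises the optimal competitive ratio on the half-line and the line to 2, and that on the half-line enough advance notice lowers it to 1. We determine what becomes of both effects beyond one dimension. All results concern deterministic algorithms with unrestricted running time.

We first prove that the optimal ratio in the Euclidean plane is exactly 2 even when every request must be served. This holds for any fixed number of servers, and within the unit square for any fixed advance notice and additive constant. We then find the order of convergence to 2. For one server and at most $n$ mandatory requests in the unit square, with $n$ known and an additive term of order $\log n$, the optimal ratio is $2-\Theta(1/\sqrt{\log n})$.

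Finally we prove a dichotomy for one server with service flexibility, on any bounded region of a geodesic metric space. If optimal tours in the region have bounded length, the optimal ratio tends to 1 as the advance notice grows. Otherwise it equals 2 for every amount of notice.

## 1 Introduction

Online routing asks how much a dispatcher loses by not knowing future requests. For the online TSP, the loss is a factor of $3/2$ on the half-line, about $1.64$ on the line, and 2 over all metric spaces. The standard proofs of the lower bound of 2 confine the server to a cycle or to a star with many rays. They do not apply to the Euclidean plane, the usual setting of the TSP, where the server can cut across a cycle and pass directly between rays.

Jaillet and Lu [11] enriched the problem by letting the server refuse a request at a price. With this option the optimal ratio is already 2 on the half-line. They also showed that, if requests on $[0,L]$ are announced $a\le 2L$ time units early, the ratio $2-a/(2L)$ can be achieved.

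Two questions follow. Do refusals still make the problem harder in the plane? And in which spaces does advance notice overcome the ratio of 2? This paper answers the first question, and answers the second for flexible service on bounded regions.

### 1.1 Context and Definitions

> **The Online TSP with Flexible Service**
>
> **Instance:** A geodesic metric space with an origin $o$, a known region $\mathcal R$ containing $o$, and finitely many requests $(l_i,r_i,p_i)$. Here $l_i\in\mathcal R$ is a location, $r_i\ge0$ a release date, and $p_i\in[0,\infty]$ a penalty. Locations may repeat. The server starts at $o$ at time 0, moves at speed at most 1, and must end at $o$. It serves request $i$ by visiting $l_i$ at time $r_i$ or later.
>
> **Information:** The offline server knows the whole instance. An online server with *advance notice* $a\ge0$ learns request $i$ at its disclosure date $\max\{r_i-a,0\}$. Unless stated otherwise, $a=0$.
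>
> **Objective:** Minimize the makespan plus the penalties of the unserved requests.

A request is *mandatory* if its penalty is infinite. The ordinary online TSP is the case in which all requests are mandatory. With $k$ servers, all start and end at $o$, and the makespan is the time at which the last one finishes.

We write $C_A$ for the cost of an online algorithm $A$ and $C_{opt}$ for the offline optimum. We call $A$ *$(c,K)$-competitive* if always $C_A\le c\,C_{opt}+K$, and *$c$-competitive* if this holds with $K=0$. Algorithms are deterministic and may solve offline problems exactly.

For a finite set $Y$, let $\ell(Y)$ be the length of a shortest closed tour through $Y$, with $\ell(\emptyset)=0$. Let $\tau(Y)=\ell(Y\cup\{o\})$. Both functions are monotone, and $\tau$ is subadditive. We apply them to requests through their locations. We write $\log$ for the logarithm to base 2.

### 1.2 Our Contributions

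We first show that the online TSP in $\mathbb R^d$ has optimal ratio exactly 2, for every $d\ge2$ and every number of servers. The proof uses the centers of the Ford circles. Up to a small additive error, the length of a tour through any subset of these points is a sum of individual weights, as it is on a star.

With $n$ requests this gives the lower bound $2-O(1/\sqrt{\log n})$. We next show that this rate is the true one for a single server in the unit square. The matching algorithm knows $n$. It needs either an additive term of order $\log n$ or advance notice of order $\log^{3/2}n$.

We then turn to flexible service for a single server on an arbitrary bounded region. The limit of the optimal ratio as $a\to\infty$ is always 1 or 2, and it is 1 exactly when optimal tours in the region have bounded length. In the unit square, for fixed notice, flexible service forces the ratio $2-O(1/\sqrt n)$. Together these results show that, in the setting of the previous paragraph, the option to refuse raises the optimal ratio by $\Theta(1/\sqrt{\log n})$.

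### 1.3 Literature Review

Ausiello et al. [4] gave a 2-competitive algorithm for the online TSP and a matching lower bound on the boundary of a square. Lipmann [17] gave a lower bound on stars. The optimal ratio is $3/2$ on the half-line [8] and $(9+\sqrt{17})/8$ on the line [4, 7, 17]. A recent summary of the tight results appears in [5]. We know of no earlier lower bound of 2 for a server that moves freely in the Euclidean plane.

The upper bound of 2 extends to any number of servers [3, 14]. For routes that need not return to the origin, Bonifaci and Stougie [9] showed that many servers bring the ratio close to 1 on the line, but not in the plane.

Advance notice was studied by Jaillet and Wagner [13] and by Allulli et al. [1]. The latter showed that it helps on a segment but not on stars. Service flexibility comes from [11]. In a later paper, Jaillet and Lu [12] gave a 2-competitive algorithm for flexible service on general metric spaces.

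Several of our tools are borrowed. Releasing again what the online server has just served is the idea behind the lower bounds in [1, 4, 17]. Stopping the input when the server first acts is the idea behind the lower bound in [11]. The circles are Ford's [10], and bounding lengths from below by disjoint disks is the control zone method of Jünger and Pulleyblank [15]. Lemma 2 is a form of the patching arguments of Karp [16] and Arora [2]. Lemma 3 uses standard stopping-time and Vitali covering arguments. Our waiting rule follows Smartstart [3], and Lemma 5 starts from Bird's cost allocation [6].

**Outline:** Section 2 proves the lower bound in the plane, and Section 3 gives the matching algorithm. Section 4 treats flexible service on a general metric space. Section 5 lists open questions.

## 2 Online TSP on $\mathbb R^2$

In this section and the next, all requests are mandatory. They lie in the unit square $[0,1]^2$, which contains $o$.

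### 2.1 Offline Tours through the Ford Centers

Fix an integer $h\ge2$. Let $Z$ consist of the points
$$z=\frac1h\Big(i+\frac pq,\; j+\frac1{2q^2}\Big),$$
where $i,j,p,q$ are integers with $0\le i,j<h$, $0\le p<q\le h$ and $\gcd(p,q)=1$. Give this point the weight $w(z)=1/(hq^2)\le1$. The set $Z$ lies in the unit square and has at most $h^4$ points.

**Lemma 1.** *The following hold.*

1. *$\frac12h\ln h\le w(Z)\le h(1+\ln h)$.*
2. *Every path that visits a set $Y\subseteq Z$ has length at least $w(Y)-1$.*
3. *Every $Y\subseteq Z$ satisfies $\tau(Y)\le w(Y)+6h$.*

*Proof.*

1. We have $w(Z)=h\sigma$, where $\sigma=\sum_{q\le h}\varphi(q)/q^2$ and $\varphi$ is Euler's function. The upper bound follows from $\varphi(q)\le q$. Since $\sum_{q\mid v}\varphi(q)=v$,
$$\frac{\pi^2}{6}\,\sigma=\sum_{q\le h}\sum_{e\ge1}\frac{\varphi(q)}{(qe)^2}\ \ge\ \sum_{v\le h}\frac1v\ \ge\ \ln h .$$

2. The open disks with centers $z$ and radii $w(z)/2$ are disjoint. Disks with different $j$ lie in different horizontal strips. For equal $j$, rescale by $h$ and write the two abscissas as distinct reduced fractions $p/q$ and $p'/q'$. The squared distance between the centers, minus the squared sum of the radii, is
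$$\frac{(pq'-p'q)^2-1}{(qq')^2}\ge0 .$$
Thus distinct points $z,z'$ are at distance at least $(w(z)+w(z'))/2$. Sum this over consecutive points of $Y$, taken in order of first visit.

3. Take the $h$ horizontal chords of the square at heights $j/h$, the left side of the square, and a segment joining $o$ to that side. Traversing all of them twice gives a closed walk of length at most $2h+4\le 6h$. Each $z\in Y$ is reached from its chord by a round trip of length $w(z)$. ∎

The overhead $6h$ in part 3 is smaller than the total weight by a factor of order $\ln h$. The offline server can therefore afford many separate trips.

### 2.2 Lower Bound on Competitive Ratios

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, let $n$ be sufficiently large in terms of $k$, and let $0\le a,K\le n^{1/5}$. Suppose an online algorithm for $k$ servers with advance notice $a$ is $(c,K)$-competitive on instances with at most $n$ mandatory requests in the unit square. Then*
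$$c\ \ge\ 2-C\sqrt{k/\log n}.$$

*Proof.* Put $h=\lfloor n^{1/5}\rfloor$ and
$$H=w(Z)/k,\qquad N=\big\lceil\sqrt{H/h}\,\big\rceil,\qquad \Delta=H/N .$$
For large $n$, Lemma 1 gives $H\ge h$ and $N+1\le h$. Also $a,K\le2h$.

At time 0 the adversary discloses a request at every point of $Z$. At time $j\Delta$, for $j=1,\dots,N$, it discloses a new request at every point of $Z$ that an online server visited during $[(j-1)\Delta,j\Delta)$. Each request is released $a$ time units after its disclosure. There are at most $(N+1)h^4\le n$ requests.

*The online cost.* For every $z\in Z$, the last request at $z$ is not served before time $N\Delta=H$, since such a visit would have produced a later request. So the $k$ servers must visit all of $Z$ from time $H$ on. By Lemma 1, $k(C_A-H+1)\ge w(Z)$. Hence
$$C_A\ge2H-1 .$$

*The offline cost.* Let $Y_j$ be the set of points whose last request is disclosed at time $j\Delta$. The sets $Y_0,\dots,Y_N$ partition $Z$. For $j\ge1$, the online servers visited $Y_j$ within $\Delta$ time units, so $w(Y_j)\le k(\Delta+1)$.

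The offline servers serve $Y_0,\dots,Y_N$ in this order. They start $Y_j$ once the previous set is finished and time $j\Delta+a$ has been reached. They split it greedily into $k$ parts of weight at most $w(Y_j)/k+1$, one for each server. By Lemma 1,
$$C_{opt}\le\max_{0\le j\le N}\Big\{j\Delta+a+\sum_{i=j}^N\Big(\frac{w(Y_i)}k+1+6h\Big)\Big\}.$$
For $j=0$ we use $\sum_i w(Y_i)/k=H$, and for $j\ge1$ we use $w(Y_i)/k\le\Delta+1$. This gives
$$C_{opt}\le H+\Delta+a+(N+1)(6h+2)\le H+35\sqrt{Hh}.$$

Therefore
$$c\ \ge\ \frac{2H-3h}{H+35\sqrt{Hh}}\ \ge\ 2-73\sqrt{h/H}.$$
Finally, $h/H\le 2k/\ln h$. ∎

**Corollary 1.** *For every $d\ge2$ and $k\ge1$, the optimal competitive ratio of the online TSP with $k$ servers in Euclidean $\mathbb R^d$ is exactly 2.*

*Proof.* The bound on the online servers used only the distances between points of $Z$, so Theorem 1 holds in $\mathbb R^d$. Let $n\to\infty$. A 2-competitive algorithm for $k$ servers is given in [3, 14]. ∎

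## 3 Online TSP on the Unit Square

We now show that the rate in Theorem 1 is optimal for one server. Throughout, $n\ge2$ is a known upper bound on the number of requests.

The algorithm selects many small squares, called sites, and serves a thin slice of each site on each of several trips. An adversary that wants to undo this work must send the offline server on similar trips. The online server then clears the space between the sites. The offline server has paid for crossing that space many times, while the online server's final tour does not have to.

### 3.1 Offline Preliminaries

Squares are closed and axis-parallel. We write $b_S$ for the side of a square $S$, and $\gamma S$ for the concentric square of side $\gamma b_S$. If $Y,Y'\subseteq S$, then
$$\ell(Y\cup Y')\le\ell(Y)+\ell(Y')+3b_S. \tag{1}$$
In particular, adding to $Y$ points on one vertical chord of $S$ increases $\ell(Y)$ by at most $5b_S$.

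A *network* $\Gamma$ is a connected finite union of segments, and $|\Gamma|$ is its length. Let $P:[0,T]\to\mathbb R^2$ be a closed piecewise linear path of speed at most 1. We write $P(D;s)$ for the amount of time that it spends in a set $D$ during $[s,T]$, and $P(D)=P(D;0)$.

**Lemma 2.** *Let $D_1,\dots,D_q$ be disjoint sets whose boundaries lie in a network $\Gamma$. Let $s_1,\dots,s_q\in[0,T]$ be such that neither $P(s_i)$ nor $P(T)$ lies in $D_i\setminus\Gamma$. Suppose each point of a finite set $Y$ either lies in $\Gamma$, or lies in some $D_i$ and is visited by $P$ during $[s_i,T]$. Then*
$$\ell(Y)\le2|\Gamma|+\sum_iP(D_i;s_i).$$

*Proof.* Let $y\in Y\setminus\Gamma$ lie in $D_i$, and fix a visit to $y$ during $[s_i,T]$. Take the maximal subinterval of $[s_i,T]$ around this visit on which $P$ avoids $\Gamma$. On this interval $P$ stays in $D_i$. By hypothesis the interval contains neither $s_i$ nor $T$, so the corresponding arc has both ends on $\Gamma$.

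Distinct intervals obtained in this way are disjoint. The arcs therefore have total length at most $\sum_iP(D_i;s_i)$. Together with $\Gamma$ they form a connected multigraph containing $Y$, whose odd-degree vertices all lie on $\Gamma$. Since $\Gamma$ is connected, duplicating a subset of its edges makes all degrees even. An Euler tour proves the bound. ∎

We record two consequences. First, let $R$ be a rectangle inside a square $S$, and suppose $P$ visits $Y\subseteq R$. Take $\Gamma=\partial R$, joined to $P(0)$ if that point is inside $R$. Then
$$\ell(Y)\le P(R)+10b_S. \tag{2}$$

Second, let $\mu(D)$ be the length that an optimal tour of a finite set $X$ has inside $D$. For every square $S$,
$$\mu(S)\le\ell(X\cap S)+11b_S. \tag{3}$$
To see this, assume that the tour meets $S$, and start it there. Apply Lemma 2 to the complement of $S$ with $\Gamma=\partial S$. We get a tour of length at most $\ell(X)-\mu(S)+8b_S$ through $X\setminus S$ and a corner of $S$. Joining it to an optimal tour of $X\cap S$ costs at most $3b_S$. The result is a tour of $X$, so its length is at least $\ell(X)$.

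For a finite family $\mathcal B$ of squares, define
$$g(\mathcal B)=\tau(\text{lower left corners of the squares in }\mathcal B)+\sum_{S\in\mathcal B}b_S .$$
This function is monotone and subadditive. It measures the cost of one trip to the squares of $\mathcal B$.

**Lemma 3.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $X$ be a set of at most $n$ points in the unit square with $\Lambda=\ell(X)\ge(\log n)/c_\delta$. Then there exist a number $\vartheta\in(0,\delta]$ and a finite family $\mathcal S$ of squares, the **sites**, with masses $m_S>0$. Each site meets the unit square and has side at most 2. Writing $m(\mathcal B)=\sum_{S\in\mathcal B}m_S$, $m=m(\mathcal S)$ and $\beta=\vartheta m$, we have:*

- *(a) the squares $\frac32S$, for $S\in\mathcal S$, are pairwise disjoint;*
- *(b) $b_S\le4\vartheta m_S$ and $\ell(X\cap S)\ge m_S-11b_S$ for every site;*
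- *(c) $g(\mathcal S)\le4\beta$, and $g(\mathcal B)\ge\vartheta\,m(\mathcal B)$ for every $\mathcal B\subseteq\mathcal S$;*
- *(d) $m\le\Lambda$, $\ \beta\ge c_\delta\Lambda/\log n$, and $m\sqrt\vartheta\ge c_\delta\Lambda/\sqrt{\log n}$.*

*Proof.* The mass of a square will be its measure under $\mu$, as in (3). Put $J=\lceil\log n\rceil$ and $\theta=\delta'/J$, where $\delta'\le\delta/110$ is $\delta$ times a small absolute constant. We take $c_\delta$ small enough that $\theta\Lambda>1$.

*Step 1: a subdivision.* Call a dyadic square $Q\subseteq[0,1]^2$ *dense* if $\mu(10Q)>b_Q/\theta$. The unit square is dense. If $Q$ is dense, then $10Q$ contains two distinct points of $X$, since otherwise (3) gives $\mu(10Q)\le110b_Q$. Hence there are only finitely many dense squares.

A point lies in $10Q$ for at most 121 dyadic squares $Q$ of a given side $b$. So the dense squares of side $b$ have total side at most $121\min\{\theta\Lambda,nb\}$. Using the first term for $b\ge2^{-J}$ and the second for smaller $b$, we get
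$$\sum_{Q\text{ dense}}b_Q=O(\delta'\Lambda).$$

Start from the unit square and repeatedly split dense squares into four. Call the resulting squares *leaves*. They cover the unit square, and none is dense. Their sides sum to $O(\delta'\Lambda)$, and their boundaries form a network of length $O(\delta'\Lambda)$.

*Step 2: separation.* A leaf $Q$ has type I if $\mu(3Q)\ge b_Q/(100\theta)$, and type II otherwise. The leaves of one type cover mass at least $\Lambda/2$.

- Suppose it is type I. Scan these leaves in order of nonincreasing side. Keep $Q$ if $\frac92Q$ is disjoint from $\frac92Q'$ for every $Q'$ already kept. Every leaf of type I then lies in $10Q$ for some kept $Q$. Also $\mu(10Q)\le b_Q/\theta\le100\mu(3Q)$. Let $\mathcal F$ consist of the squares $3Q$ with $Q$ kept. Its mass is at least $\Lambda/200$.

- Suppose it is type II. Let $Q$ have type II, and let $Q'$ be a leaf, no larger than $Q$, such that $\frac32Q'$ meets $\frac32Q$. Then $Q'$ meets $2Q$. If $b_{Q'}<b_Q/32$, the ancestor $Q''$ of $Q'$ with side $b_Q/32$ is dense and satisfies $10Q''\subseteq3Q$. This contradicts the type of $Q$.

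  So two leaves of type II whose enlargements meet have sides within a factor of 32. Since leaves have disjoint interiors, each has $O(1)$ such neighbors. Color these leaves with $O(1)$ colors so that neighbors differ, and let $\mathcal F$ be the heaviest color class.

In both cases, discard the squares of mass zero. The family $\mathcal F$ satisfies (a), has mass between $\Omega(\Lambda)$ and $\Lambda$, and has $b_S\ge\theta m_S$ for every member. By Step 1, $g(\mathcal F)=O(\delta'\Lambda)$. We fix $\delta'/\delta$ so that
$$g(\mathcal F)\le\delta\,m(\mathcal F)/2 .$$

*Step 3: a uniform cost per unit mass.* Let $\mathcal F_0=\mathcal F$. Given $\mathcal F_i$, let $\mathcal A_i$ be an inclusion-maximal subfamily, possibly empty, with $g(\mathcal A_i)\le2^{i+1}\theta\,m(\mathcal A_i)$. Put $\mathcal F_{i+1}=\mathcal F_i\setminus\mathcal A_i$. Then
$$g(\mathcal B)\ge2^i\theta\,m(\mathcal B)\qquad\text{for all }\mathcal B\subseteq\mathcal F_i .$$
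For $i=0$ this follows from $b_S\ge\theta m_S$. For $i\ge1$ it follows from the maximality of $\mathcal A_{i-1}$ and the subadditivity of $g$.

Let $I$ be the first index with $2^I\theta>\delta$. Then $m(\mathcal F_I)\le g(\mathcal F)/\delta\le m(\mathcal F)/2$. Since $\sum_i2^{-i/2}<4$, some $i<I$ has
$$m(\mathcal A_i)\ge2^{-i/2}m(\mathcal F)/8 .$$

Put $\vartheta=2^i\theta$. Obtain $\mathcal S$ from $\mathcal A_i$ by deleting the squares with $b_S>4\vartheta m_S$. The sides in $\mathcal A_i$ sum to at most $2\vartheta\,m(\mathcal A_i)$, so at most half of the mass is deleted. This gives (c), and with (3) it gives (b). Finally, $m\sqrt\vartheta=\Omega(\Lambda\sqrt\theta)$ and $\vartheta m=\Omega(\theta\Lambda)$, which gives (d). ∎

### 3.2 An Algorithm with Ratio $2-\Omega(1/\sqrt{\log n})$

The algorithm uses three absolute constants, chosen in this order: a small $\kappa$, a small $\delta$, and a large $C_0$. The constants hidden in $O(\cdot)$ below depend on none of them. Put $t_{\min}=C_0\log n$, and assume for now that all release dates are at least $t_{\min}$.

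The server only follows optimal tours from $o$ through specified sets of released requests. A released request is *pending* until a tour for a set containing it has been completed. When the server is between tours at time $t$, let $V(t)$ be the value of $\tau$ on the pending requests. We call the algorithm WPT, for "Wait, Probe, Tour".

> **Algorithm WPT**
>
> 1. Wait at $o$ until the first time $t$ at which some request is pending and $V(t)\le2t$.
> 2. *(Plain round.)* If $V(t)<2t$, tour all pending requests and go to Step 1.
> 3. *(Probing round.)* If $V(t)=2t$, do the following.
>
>    **3a.** Let $\xi$ be smallest such that the set $X$ of pending requests in $W=[0,\xi]\times[0,1]$ has $\Lambda=\ell(X)\ge t/10$. Let $F$ be the rest of the unit square. Apply Lemma 3 to $X$. Put $M=\lfloor\kappa/\sqrt\vartheta\rfloor$, $s_0=t$, and $x_{S,0}=-\infty$ for each site $S$.
>
>    **3b.** For $j=1,\dots,M$, perform *phase $j$*. At time $s_{j-1}$, choose for each site $S$ the smallest $x_{S,j}$ such that the pending requests $Y_{S,j}$ in the *slice*
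>    $$R_{S,j}=S\cap W\cap\{(x,y):x_{S,j-1}<x\le x_{S,j}\}$$
>    satisfy $\ell(Y_{S,j})\ge m_S/(2M)$. Tour $\bigcup_SY_{S,j}$, returning at time $s_j$.
>
>    **3c.** If $V(s_M)>2s_M$, abandon the round and go to Step 1. Otherwise tour the pending requests in $G=W\setminus\bigcup_{S,j}R_{S,j}$, returning at time $s_{M+1}$.
>
>    **3d.** If $V(s_{M+1})>2s_{M+1}$, abandon the round and go to Step 1. Otherwise tour the pending requests in $F$ and go to Step 1.

We first check that a probing round is well defined. The number $\xi$ exists because $V(t)=2t$, and $\Lambda\le t/10+5$. A large $C_0$ makes Lemma 3 applicable and makes $\beta$ as large a constant as we need. A small $\delta$ makes $M$ as large as we need, and makes $M\vartheta\le\kappa\sqrt\delta$ as small as we need. In particular, $M\beta$ is an arbitrarily small fraction of $m$, and by Lemma 3(b) we may assume
$$40Mb_S\le m_S. \tag{4}$$

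By minimality, $\ell(Y_{S,j})\le m_S/(2M)+5b_S$. If some $x_{S,j}$ did not exist, at most $M$ sets obeying this bound would cover $X\cap S$. By (1) we would get $\ell(X\cap S)\le m_S/2+8Mb_S$. This contradicts Lemma 3(b) and (4).

One way to perform phase $j$ is to tour the corners of the sites and make a detour into each slice. Hence
$$s_j-s_{j-1}\le\sum_S\ell(Y_{S,j})+3g(\mathcal S)\le\sum_S\ell(Y_{S,j})+12\beta. \tag{5}$$
It follows that $s_M\le t+m/2+32M\beta\le1.2t$. The tests in Steps 3c and 3d then give the following property, which also holds for plain rounds.

> (∗) A round that starts at time $t$ and is not abandoned ends by time $11t$. At its end, all requests released by time $t$ have been served.

Let $T=C_{opt}$. Let $P:[0,T]\to[0,1]^2$ be an optimal offline trajectory, which we may take piecewise linear.

**Lemma 4.** *Suppose a probing round starts at time $t$, is not abandoned, and ends at time $e$. Let $U$ consist of all requests that are pending at time $e$ or released later. Then, for an absolute constant $c_1>0$,*
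$$e+\tau(U)\le2T-c_1t/\sqrt{\log n}.$$

*Proof.* The slices and $G$ partition $W$. We call them *cells*. A slice $R_{S,j}$ has index $j$, and $G$ has index $M+1$. Every request of $U$ in a cell of index $j$ is released after $s_{j-1}$. Every request of $U$ in $F$ is released after $s_{M+1}$.

By Lemma 3(c), some network $\Gamma_0$ of length $O(\beta)$ contains $o$, $\partial W$ and the boundaries of all sites. Adding the vertical cuts of the sites gives a network $\Gamma_1$ of length $O(M\beta)$ that contains the boundaries of all cells. For $F$, a network of length $O(1)$ suffices. Whenever we apply Lemma 2 with a time $s_j$, we join $P(s_j)$ to the network by a segment of length $O(1)$.

*Step 1: the online server works almost without waste.* By (2) and (5), phase $j$ lasts at most $\sum_SP(R_{S,j})+O(\beta)$. By Lemma 2 with $\Gamma_1$, Step 3c lasts at most $P(G)+O(M\beta)$. So, for $0\le j\le M$,
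$$s_{M+1}-s_j\le\sum_{\text{cells }D\text{ of index}>j}P(D)+O(M\beta). \tag{6}$$

The requests pending in $F$ at time $t$ have $\tau$-value at least $2t-\Lambda-3$. Lemma 2 therefore gives $P(F)\ge1.7t$. Since $P(W)+P(F)=T$, inequality (6) with $j=0$ yields
$$s_{M+1}\le t+(T-1.7t)+O(M\beta)\le T .$$

*Step 2: two bounds on the cost.* Define three amounts of offline time:

- $u=P(W;s_{M+1})$;
- $v$ is the sum, over all $j$, of the time that $P$ spends in cells of index $j$ before $s_{j-1}$;
- $z_j$ is the time that $P$ spends in $W$, outside all sites, during $[s_{j-1},s_j]$.

By Lemma 2,
$$e\le s_{M+1}+P(F)+O(1),\qquad \tau(U\cap F)\le T-s_{M+1}-u+O(1).$$
Hence
$$e+\tau(U)\le2T-u-P(W)+\tau(U\cap W)+O(1).$$

We bound $\tau(U\cap W)$ in two ways. First apply Lemma 2 with $\Gamma_1$, giving each cell of index $j$ the time $s_{j-1}$. This yields the bound $P(W)-v+O(M\beta)$.

Next apply it with $\Gamma_0$ and only two sets. The part of $W$ inside the sites gets time 0. The part outside the sites, which lies in $G$, gets time $s_M$. This yields the bound $P(W)-\sum_{j=1}^Mz_j+O(\beta)$.

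Thus, for an absolute constant $C_1$,
$$e+\tau(U)\le2T-u-v+C_1M\beta, \tag{7}$$
$$e+\tau(U)\le2T-\sum_{j=1}^Mz_j+C_1\beta. \tag{8}$$
If $u+v\ge(C_1+1)M\beta$, then (7) saves $M\beta$. In Steps 3 and 4 we assume the opposite and fix a phase $j$.

*Step 3: the offline server must follow the phase.* After time $s_j$, the path $P$ spends at most $s_{M+1}-s_j+u$ time units in $W$. By (6), at least $s_{M+1}-s_j-v-O(M\beta)$ of them are spent in cells of index greater than $j$. So $P$ spends $O(M\beta)$ time units in the slices of phase $j$ after $s_j$. It spends at most $v=O(M\beta)$ in them before $s_{j-1}$.

Let $\mathcal B$ be the set of sites $S$ such that $P$ meets $R_{S,j}$ during $[s_{j-1},s_j]$. By (2) and (4), every slice has $P(R_{S,j})\ge m_S/(4M)$. Therefore
$$m(\mathcal S\setminus\mathcal B)\le4M\sum_{S\notin\mathcal B}P(R_{S,j})=O(M^2\beta)=O(\kappa^2m).$$
We choose $\kappa$ so that this is at most $m/2$. By Lemma 3(c), $g(\mathcal B)\ge\beta/2$.

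*Step 4: following the phase takes time outside the sites.* Let $\Phi$ consist of $\partial W$ and the horizontal chord of the unit square through $P(s_{j-1})$. Let $\Gamma$ be the union of $\Phi$ with the part of $P([s_{j-1},s_j])$ in $W$. This is a network. Let $\mathcal B'\supseteq\mathcal B$ be the set of sites that it meets.

The set $\Phi$ lies on five axis-parallel lines. The squares $\frac32S$ are disjoint and lie in a fixed bounded region. So the sites for which $\frac32S$ meets $\Phi$ have total side $O(1)$.

For any other $S\in\mathcal B'$, the square $\frac32S$ lies in $W$, and $P$ begins the phase outside it. Hence $P$ spends at least $b_S/4$ time units of the phase in $\frac32S\setminus S$. These rings are disjoint and meet no site, so
$$\sum_{S\in\mathcal B'}b_S\le4z_j+O(1).$$

For each $S\in\mathcal B'$, replace $\Gamma\cap S$ by $\partial S$. The result is a network of length at most $17z_j+O(1)$ that contains the corners of these sites. Joining it to $o$ and doubling it gives $g(\mathcal B)\le38z_j+O(1)$. As $\beta$ is large, $z_j\ge\beta/100$.

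We may assume $M\ge200C_1$, so (8) saves at least $M\beta/200$. In either case, $e+\tau(U)\le2T-M\beta/200$. Finally, $M\beta\ge\kappa m\sqrt\vartheta/2$. Lemma 3(d) and $\Lambda\ge t/10$ complete the proof. ∎

**Theorem 2.** *There are absolute constants $c_2,C_2>0$ such that, for every $n\ge2$, some online algorithm for one server satisfies*
$$C_A\le\Big(2-\frac{c_2}{\sqrt{\log n}}\Big)C_{opt}+C_2\log n$$
*on all instances with at most $n$ mandatory requests in the unit square.*

*Proof.* Suppose first that all release dates are at least $t_{\min}$. We show that WPT satisfies the bound without the additive term. Since $T\ge t_{\min}$, terms of size $O(1)$ can be absorbed.

We begin with two observations. First, for $s\le T$, the requests released at time $s$ or later lie on $P([s,T])$. Their $\tau$-value is thus at most $T-s+2$.

Second, $V$ never decreases while the server waits. If it waits because $V(t)>2t$, the next round is therefore a probing round. So a plain round starts either when requests arrive and none was pending, or immediately after a round that was not abandoned. By (∗), all requests of a plain round starting at time $t$ were released at time $t/11$ or later. Its duration $V$ satisfies both $V\le T-t/11+2$ and $V\le2t$. Hence
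$$V\le\tfrac{22}{23}(T+2). \tag{9}$$

A round can be abandoned only after a new release, and every other round serves a request. So there are finitely many rounds. Let $r\le T$ be the last release date. A round that starts at time $r$ or later is not abandoned and serves everything. There are three cases.

1. A probing round starts at a time $t\ge r$. Then $2t=V(t)\le T$, and
$$C_A\le1.2t+(\Lambda+3)+2t\le1.7T .$$

2. A plain round starts at time $r$, and nothing was pending just before. Then $C_A\le T+2$.

3. Otherwise, let $t$ be the start of the last round that starts before $r$. This round is not abandoned. Let $e$ be its end. At most one more round follows, and it is a plain round starting at time $e$. Its requests were released after $t$, so
$$C_A\le T+(e-t)+2 .$$
If the round starting at $t$ is plain, use (9). If it is a probing round and $T\ge11t$, then $e-t\le10t\le10T/11$. If it is a probing round and $T<11t$, Lemma 4 gives
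$$C_A\le2T-\frac{c_1T}{11\sqrt{\log n}} .$$

For a general instance, run WPT with each release date $r_i$ replaced by $\max\{r_i,t_{\min}\}$. This increases the optimum by at most $t_{\min}$, so we may take $C_2=2C_0$. ∎

### 3.3 Competitive Ratio under Advanced Information

A polylogarithmic amount of notice can replace the additive term.

**Corollary 2.** *There is an absolute constant $C_3$ with the following property. Let $n$ be large, let $a,K\le n^{1/5}$, and suppose that $K\ge C_2\log n$ or $a\ge C_3\log^{3/2}n$. Consider one server with advance notice $a$ and at most $n$ mandatory requests in the unit square, where $n$ is known. The infimum of the $c$ for which a $(c,K)$-competitive algorithm exists is $2-\Theta(1/\sqrt{\log n})$.*

*Proof.* The lower bound is Theorem 1. If $K\ge C_2\log n$, the upper bound is Theorem 2.

Suppose $a\ge C_3\log^{3/2}n\ge t_{\min}$. At time 0 the server knows all requests released by time $a$. If their optimal schedule ends by time $a$, the server follows it and then runs WPT on any remaining requests. These are released after $t_{\min}$, so no additive term arises.

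Otherwise $C_{opt}>a$, and the server uses the algorithm of Theorem 2. For large $C_3$, its additive term is at most $c_2C_{opt}/(2\sqrt{\log n})$. ∎

## 4 Online TSP with Service Flexibility on a General Metric Space

We now allow arbitrary penalties and consider one server. The region $\mathcal R$ is bounded, say within distance $L$ of $o$. Define its *length* as
$$\lambda(\mathcal R)=\sup\{\tau(Y):Y\subseteq\mathcal R\text{ finite}\}.$$
A segment or a finite road network has finite length. Any subset of the plane with nonempty interior has infinite length.

### 4.1 Balanced Penalties

Call penalties $p\ge0$ on a finite set $U$ *balanced* if $p(Y)\le\tau(Y)$ for all $Y\subseteq U$. With such penalties, no tour saves more than it costs. We need a long tour that nevertheless almost pays for itself.

**Lemma 5.** *Suppose $\lambda(\mathcal R)=\infty$. For every $\eta\in(0,1)$ and $B>0$, there are a finite set $U\subseteq\mathcal R$ and balanced penalties on it with $p(U)\ge(1-\eta)\tau(U)+B$.*

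*Proof.* Let $X\subseteq\mathcal R\setminus\{o\}$ be finite. Let $p$ maximize $p(X)$ among the balanced penalties on $X$, and put $\zeta=p(X)$.

We claim that $\zeta\ge\tau(X)/2$. Following Bird [6], root a minimum spanning tree of $X\cup\{o\}$ at $o$, and charge each point the length of its parent edge. Replacing the parent edges of a set $Y$ by a tour of $Y\cup\{o\}$ leaves a connected graph. So these charges are balanced. They sum to the length of the tree, which is at least $\tau(X)/2$.

By linear programming duality, there are numbers $y_Y\ge0$, for $Y\subseteq X$, such that
$$\sum_Yy_Y\tau(Y)=\zeta,\qquad\sum_{Y\ni x}y_Y\ge1\quad\text{for all }x\in X .$$
Select each $Y$ independently with probability $1-e^{-\eta y_Y}$, and let $U$ be the union of the selected sets. Subadditivity gives $\mathbb E\,\tau(U)\le\eta\zeta$. Each point belongs to $U$ with probability at least $1-e^{-\eta}\ge\eta-\eta^2/2$. Hence
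$$\mathbb E\big[p(U)-(1-\eta)\tau(U)\big]\ge\eta^2\zeta/2 .$$
Choose $X$ with $\eta^2\tau(X)/4\ge B$, and take an outcome that is at least the expectation. ∎

### 4.2 Competitive Ratio under Advanced Information

**Lemma 6.** *Let $p$ be balanced on a nonempty finite set $U\subseteq\mathcal R$, and let $a,K\ge0$. For every online algorithm with advance notice $a$, there is an instance with at most $|U|+1$ requests on which one of the following holds:*

1. *$C_A>2C_{opt}+K$;*
2. *$C_A\ge\tau(U)+p(U)$ and $C_{opt}\le\tau(U)+2a+K+4L+1$.*

*Proof.* List $U$ as $l_1,l_2,\dots$ along an optimal tour from $o$, and let $x_i$ be the distance traveled on reaching $l_i$. Put
$$t_0=a+2L+K+1,\qquad t_1=t_0+\tau(U).$$
The full instance consists of the requests $(l_i,\,t_0+x_i,\,p(l_i))$ and a final request $(l_1,\,t_1+a,\,\infty)$.

Let $s$ be the first time at which the algorithm serves a request of the full instance, with $s=\infty$ if it serves none. If it serves a set $Y$ of locations, its makespan is at least
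$$s+\tau(Y)-L\ \ge\ s+p(Y)-L. \tag{10}$$

1. Suppose $s<t_1$. Present only the requests disclosed by time $s$. The algorithm acts as before up to time $s$, so (10) still applies. The requests presented form a prefix $U'=\{l_1,\dots,l_i\}$ with $t_0+x_i-a\le s$. Also $p(U')\le\tau(U')\le x_i+L$. Adding the penalties of the unserved requests to (10) gives
$$C_A\ge s+p(U')-L\ge2p(U')+K+1 .$$
Rejecting everything shows that $C_{opt}\le p(U')$.

2. Suppose $s\ge t_1$. Present the full instance. The same addition gives $C_A\ge t_1+p(U)-L\ge\tau(U)+p(U)$. The offline server starts the tour at time $t_0$ and afterwards serves the final request. Thus $C_{opt}\le t_1+a+2L$. ∎

**Theorem 3.** *Consider the Online TSP with Flexible Service for one server on a bounded region $\mathcal R$.*

1. *If $\lambda=\lambda(\mathcal R)$ is finite, there is a $(1,2\lambda)$-competitive algorithm. With advance notice $a>0$, there is a $(1+2\lambda/a)$-competitive algorithm.*
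2. *If $\lambda(\mathcal R)$ is infinite, then for every advance notice $a$ and every $K$, no algorithm is $(c,K)$-competitive with $c<2$. The optimal ratio is exactly 2.*

*Proof.*

1. The algorithm maintains a plan. Initially this is an optimal offline solution for the requests with release date at most $a$, all of which are known at time 0. It ends by time $a+\lambda$.

   At each release date $s>a$, the algorithm considers an alternative: finish the route under way, if any, and then tour all requests released by time $s$. This alternative ends by time $s+2\lambda$. The algorithm keeps whichever plan is cheaper on the requests released so far. The cost of the plan therefore never rises by more than the new penalties.

   If the offline optimum serves no request released after time $a$, it follows that $C_A\le C_{opt}$. Otherwise let $s>a$ be the latest release date among the requests that it serves. Then
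   $$C_A\le s+2\lambda+\sum_{r_i>s}p_i\le C_{opt}+2\lambda,$$
   and $C_{opt}>a$. Both claims follow.

2. Fix $c<2$ and choose $\eta\in(0,1)$ with $\eta<2-c$. Apply Lemma 6 to the set given by Lemma 5. The first alternative contradicts $(c,K)$-competitiveness. In the second, $C_A\ge(2-\eta)\tau(U)+B$, which exceeds $c\,C_{opt}+K$ when $B$ is large. The matching upper bound is the 2-competitive algorithm of Jaillet and Lu [12], which needs no notice. ∎

**Corollary 3.** *Suppose an algorithm for one server with advance notice $a$ is $(c,K)$-competitive for flexible service on instances with at most $n$ requests in the unit square. Then $c\ge2-O\big((1+a+K)/\sqrt n\big)$.*

*Proof.* Let $U$ be a $q\times q$ grid of spacing $1/q$, where $q=\lfloor\sqrt{n-1}\rfloor$. Give each point the penalty $1/q$, except that a point at distance less than $1/(2q)$ from $o$ gets penalty 0. There is at most one such point. These penalties are balanced, and
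$$q-1\le p(U)\le\tau(U)\le q+3 .$$
Apply Lemma 6. ∎

Under the hypotheses of Corollary 2, the optimal ratio with flexibility therefore lies between $2-O(n^{-3/10})$ and 2. Without flexibility it is $2-\Theta(1/\sqrt{\log n})$.

## 5 Conclusions

For deterministic algorithms, the Euclidean plane is already as hard as any metric space for the online TSP. Service flexibility, which raises the optimal ratio on the line by a constant, does not change it in the plane. In the setting of Corollary 2 it changes only how quickly the ratio approaches 2. We have also shown that, with flexible service on a bounded region, advance notice can beat the ratio of 2 exactly when the region has finite length.

Three questions remain open.

- Is the rate $1/\sqrt{\log n}$ still correct with neither an additive term nor advance notice?
- What is the rate in dimension three and above? Theorem 1 applies there, but the patching argument of Lemma 2 is planar.
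- What are the optimal randomized ratios? Both of our adversaries react to the server's moves, so the lower bounds do not apply to randomized algorithms facing an oblivious adversary.
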